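# Strong convergence of the dual variables in penalized optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cubic penalization of a distributed optimal control problem for the obstacle problem with the Laplacian in two and three dimensions. Meyer, Rademacher, and Wollner proved that the adjoint states and multipliers converge weakly. We show that they converge strongly in $H_0^1\times H^{-1}$ along every sequence of stationary points that tends to a local minimizer. We assume quadratic control costs, a state functional with derivative in $L^2$, and $\Delta\psi+q_d\in L^\infty\cap H^1_{\rm loc}$ for the obstacle $\psi$ and the desired control $q_d$. No strict complementarity, second-order condition, or free boundary regularity is needed. A three-dimensional example shows that the result fails for general $\psi\in H_0^1$. We deduce that, along convergent global minimizers, their estimator equals the regularization error up to $o(1/\gamma)$, where $\gamma$ is the penalty parameter. For this we also require that $\Delta\psi+q_d$ is continuous, that the state stays away from the obstacle near the boundary, and that a certain set of singular contact points has capacity zero.

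**Key words.** obstacle problem, optimal control, penalization, defect measure, regularization error

**AMS subject classifications.** 49K20, 35R35, 65K15

## 1. Introduction

Optimal control problems governed by the obstacle problem are commonly solved by penalization. We ask in which topology the dual variables of the penalized problems converge, and what this means for estimating the regularization error.

The approach is classical [3]. Schiela and Wachsmuth [19] obtain C-stationarity of the limit and convergence rates, and Kunisch and Wachsmuth [13] analyze the regularization path. Our starting point is Theorem 3.4 of Meyer, Rademacher, and Wollner [15]. It gives strong convergence of controls and states, and weak convergence of the adjoint states $p_\gamma$ in $H_0^1$ and of the multipliers $\mu_\gamma$ in $H^{-1}$. The lack of strong convergence is one of the reasons given in [15, Section 4] why the error estimator proposed there remains heuristic.

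Alphonse and Wachsmuth [2] describe the limits of linearized penalized equations in the weak operator topology. These involve capacitary measures [18], which reflect the loss of compactness found by Cioranescu and Murat [9]. An elementary energy argument gives strong convergence if the limit satisfies $\langle\bar\mu,\bar p\rangle=0$, but this can fail without strict complementarity. Luft, Schulz, and Welker [14, Theorem 1] obtain strong convergence of adjoints in shape optimization. Among other conditions, they assume that the active set is a finite disjoint union of closed Lipschitz domains and contains the regularized active sets.

Our main result, Theorem 4.1, makes no assumption on the active set. For the Laplacian and the data described in Section 2, it replaces every weak limit in [15, Theorem 3.4] by a strong one whenever the limit control is locally optimal. This class of data is narrower than that of [15], and Proposition 6.1 shows that some restriction is unavoidable.

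The proof shows that the matrix-valued defect measure of $\nabla p_\gamma^+$ has rank at most one, while none of its eigenvalues exceeds half of its trace. Two ingredients are adapted from the regularity theory of the biharmonic obstacle problem by Frehse [11, 12] and Caffarelli and Friedman [7]. These are testing with second derivatives, and a sign property of the kernel of $(\Delta-2\partial_e^2)\Delta^{-2}$.

Sections 2 and 3 contain the setting and preliminary estimates. Section 4 proves the main result, and Section 5 applies it to the error estimator under further assumptions. Two examples follow in Section 6, and conclusions in Section 7.

## 2. Problem formulation and standing assumptions

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be any bounded domain. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $v^\pm=\max(\pm v,0)$. With $K=\{v\in H_0^1(\Omega):v\ge\psi\}$, the problem is

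$$\left.\begin{array}{ll}\min & J(q,u)=j(u)+\frac\alpha2\|q-q_d\|^2\\[2pt] \text{s.t.} & (\nabla u,\nabla(v-u))\ge\langle q,v-u\rangle\quad\forall v\in K,\\[2pt] & u\in K,\quad q\in L^2(\Omega).\end{array}\right\}\tag{P}$$

Here $\alpha>0$, $q_d\in L^2(\Omega)$, $\psi\in H^1(\Omega)$, and $\psi^+\in H_0^1(\Omega)$. The functional $j\in C^1(H_0^1(\Omega))$ is bounded below, and $j'$ maps $H_0^1(\Omega)$ continuously into $L^2(\Omega)$. This covers $L^2$-tracking on a subdomain. The solution operator $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ of the variational inequality is Lipschitz continuous. Except in Section 6.1, we require the following.

**Assumption 1.** $F:=-\Delta\psi-q_d\in L^\infty(\Omega)\cap H^1_{\rm loc}(\Omega)$.

Let $\Phi$ be the fundamental solution, $\Delta\Phi=\delta_0$. Functions are extended by zero in convolutions. We use the following facts from potential theory, see [1] and [6, Section 6.4]. "Q.e." means up to a set of capacity zero.

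* **(C1)** Functions in $H^1_{\rm loc}$ have quasi-continuous representatives, which we always use, and q.e. point is a Lebesgue point. A convergent sequence in $H_0^1(\Omega)$ has a subsequence that converges uniformly outside open sets of arbitrarily small capacity.
* **(C2)** A nonnegative $\nu\in H^{-1}(\Omega)$ is a Radon measure that vanishes on sets of capacity zero, and $\langle\nu,v\rangle=\int v\,d\nu$ for $v\in H_0^1(\Omega)$.
* **(C3)** Sets of $\sigma$-finite $\mathcal H^{d-2}$-measure have capacity zero. If $0\le f\in L^1(\Omega)$, then $\Phi*f$ is finite q.e.

Moreover, if $v\ge0$ and $|\Delta v|\le M$ in $B_{2r}(x)$, Harnack's inequality gives

$$\sup_{B_r(x)}v\le C\big(v(x)+Mr^2\big).\tag{2.1}$$

Together with interior $W^{2,s}$-estimates, this provides the compactness for the rescaled states below.

## 3. Regularization: Known and preliminary results

As in [15], we consider

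$$\min J(q,u)\quad\text{s.t.}\quad-\Delta u=q+\big(\gamma(\psi-u)^+\big)^3,\quad u\in H_0^1(\Omega),\tag{P$_\gamma$}$$

and denote the state by $S_\gamma(q)$. Let $\gamma_n\to\infty$ and $\varepsilon_n=1/\gamma_n$. For controls $q_n$ with states $u_n=S_{\gamma_n}(q_n)$, put $\beta_n(t)=(\gamma_nt^-)^3$ and

$$w_n=u_n-\psi,\quad f_n=-\Delta\psi-q_n,\quad h_n=j'(u_n),\quad\lambda_n=\beta_n(w_n),\quad m_n=-\beta_n'(w_n)=3\gamma_n\lambda_n^{2/3}.$$

We call $q_n$ *stationary* if there is $p_n\in H_0^1(\Omega)$ with

$$\Delta w_n=f_n-\lambda_n,\qquad\Delta p_n=\mu_n-h_n,\qquad\mu_n=m_np_n,\qquad p_n=\alpha(q_d-q_n).\tag{3.1}$$

This is the optimality system [15, (3.3)], without the redundant variable $\theta_\gamma=p_\gamma$. Note that $f_n=F+p_n/\alpha$.

Throughout Sections 3–5, the $q_n$ are stationary and $q_n\to\bar q$ in $L^2(\Omega)$. We set $\bar u=S(\bar q)$ and

$$\bar w=\bar u-\psi,\quad\bar p=\alpha(q_d-\bar q),\quad\bar f=F+\bar p/\alpha,\quad\bar h=j'(\bar u),\quad\bar\lambda=\bar f-\Delta\bar w,\quad\bar\mu=\bar h+\Delta\bar p.$$

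These objects are determined by $\bar q$, so we may pass to subsequences freely. The next lemma is standard and is proved in Appendix A.

**Lemma 3.1.**

1. *We have $\lambda_n\to\bar\lambda$ in $L^2(\Omega)$, $u_n-\bar u\to0$ in $H_0^1\cap L^\infty\cap H^2_{\rm loc}$, and $0\le\lambda_n\le\|f_n\|_{L^\infty}$. This part does not require stationarity.*
2. *We have $p_n\rightharpoonup\bar p$ in $H_0^1(\Omega)$, and $|p_n|,|f_n|,|F|\le M$ for some constant $M$.*
3. *With the active set $\mathcal A=\{x\in\Omega:\bar w(x)=0\}$, we have $\bar\lambda=\bar f\,1_{\mathcal A}$ and $\bar\lambda\bar p=0$ a.e.*

In particular, $w_n,\bar w\in W^{2,s}_{\rm loc}(\Omega)$ for all $s<\infty$. By part 1, a limit of global minimizers is a global minimizer of (P).

**Lemma 3.2.** *Along a subsequence, the distributions*

$$\nu_n^\pm:=\Delta p_n^\pm\pm1_{\{\pm p_n>0\}}h_n\ \ge\ m_np_n^\pm$$

*converge weakly in $H^{-1}(\Omega)$ to nonnegative measures $\nu^\pm$. With $\nu:=\nu^++\nu^-+|\bar h|\,dx$, we have*

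$$|\bar\mu|\le1_{\mathcal A}\,\nu,\qquad-|\bar h|\le\Delta|\bar p|\le\nu,\qquad\nu^-(\{\bar p>0\})=0.$$

*Proof.* The inequality for $\nu_n^\pm$ is Kato's inequality, and these distributions are bounded in $H^{-1}(\Omega)$. Now pass to the limit in $|\mu_n|\le\nu_n^++\nu_n^-$ and $\Delta|p_n|=\nu_n^++\nu_n^--\operatorname{sgn}(p_n)h_n$. On each compact subset of $\{\bar w>0\}$ we have $\mu_n=0$ for large $n$, so $\bar\mu$ is concentrated on $\mathcal A$. Finally,

$$\langle\nu^-,\bar p^+\rangle=-(\nabla\bar p^-,\nabla\bar p^+)-\lim_n\,(1_{\{p_n<0\}}h_n,\bar p^+)=0.\qquad\square$$

## 4. Strong convergence of the dual variables

**Theorem 4.1.** *Under the assumptions of Section 2, let $q_n$ be stationary for $(\mathrm P_{\gamma_n})$, where $\gamma_n\to\infty$ and $q_n\to\bar q$ in $L^2(\Omega)$.*

1. *We have $p_n^+\to\bar p^+$ strongly in $H_0^1(\Omega)$, and*
$$\limsup_{n\to\infty}\|\nabla(p_n-\bar p)\|^2\le-\langle\bar\mu,\bar p^-\rangle.\tag{4.1}$$
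2. *Suppose that $\bar q$ is a local minimizer of* (P), *which holds in particular if the $q_n$ are global minimizers. Then*
$$p_n\to\bar p\ \text{ in }H_0^1(\Omega),\qquad\mu_n\to\bar\mu\ \text{ in }H^{-1}(\Omega),\qquad q_n-\bar q\to0\ \text{ in }H_0^1(\Omega).$$

Along a subsequence,

$$\nabla(p_n^+-\bar p^+)\otimes\nabla(p_n^+-\bar p^+)\,dx\overset{*}{\rightharpoonup}\sigma\quad\text{on }\mathbb R^d,$$

where the measure $\sigma$ takes values in the positive semidefinite matrices. For a unit vector $e$, put $\sigma_e=e^\top\sigma e$. The next four lemmas will give $\sigma=0$.

**Lemma 4.2.** *The measure $\sigma$ is concentrated on $\mathcal A_+:=\mathcal A\cap\{\bar p>0\}$ and is absolutely continuous with respect to $\nu$.*

*Proof.* For $0\le\varphi\in C_c^\infty(\mathbb R^d)$, the adjoint equation gives $(\nabla p_n,\nabla(\varphi p_n^+))\le(h_n,\varphi p_n^+)$. In the limit,

$$\int_{\mathbb R^d}\varphi\,d\operatorname{tr}\sigma\le(\bar h,\varphi\bar p^+)-(\nabla\bar p,\nabla(\varphi\bar p^+))=\int_{\mathcal A}\varphi\bar p^+\,d\bar\mu.\qquad\square$$

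**Lemma 4.3.** *For every unit vector $e$, we have $\sigma_e\le\frac12\operatorname{tr}\sigma$.*

*Proof.* Consider the bounded quadratic form

$$b(\tau)=(2\pi)^{-d}\int_{\mathbb R^d}\frac{1+|\xi|^2-2(\xi\cdot e)^2}{(1+|\xi|^2)^2}\,|\hat\tau(\xi)|^2\,d\xi$$

on $H^{-1}(\mathbb R^d)$. Its symbol equals $\int_0^\infty\big(1-2t(\xi\cdot e)^2\big)\exp(-t-t|\xi|^2)\,dt$. The function $\big(1-2t(\xi\cdot e)^2\big)\exp(-t|\xi|^2)$ is the Fourier transform of

$$\mathcal K_t(x)=\frac{(x\cdot e)^2}{2t}(4\pi t)^{-d/2}\exp\Big(-\frac{|x|^2}{4t}\Big)\ge0.$$

For compactly supported nonnegative measures $\tau\in H^{-1}(\mathbb R^d)$, Fubini's theorem therefore yields

$$b(\tau)=\int_0^\infty\exp(-t)\iint\mathcal K_t(x-y)\,d\tau(x)\,d\tau(y)\,dt.$$

Let $0\le\varphi\in C_c^\infty(\Omega)$, $\tau_n=\varphi\nu_n^+$, and $\tau=\varphi\nu^+$. Then $\tau_n\rightharpoonup\tau$ both in $H^{-1}(\mathbb R^d)$ and as measures. Fatou's lemma gives $\liminf b(\tau_n)\ge b(\tau)$, that is, $\liminf b(\tau_n-\tau)\ge0$.

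Put $z_n=\varphi(p_n^+-\bar p^+)$. The difference $(\Delta-1)z_n-(\tau_n-\tau)$ has fixed compact support and tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. Thus

$$0\le\lim_n\int\big(z_n^2+|\nabla z_n|^2-2(\partial_ez_n)^2\big)dx=\int\varphi^2\,d(\operatorname{tr}\sigma-2\sigma_e).\qquad\square$$

Fix a radial mollifier $\rho$ that is positive in $B_1$ and zero outside. Write $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$ and $v^\delta=\rho_\delta*v$. By (2.1),

$$|D^2\bar w^\delta(x)|\le C\quad\text{if }x\in\mathcal A\text{ and }B_{2\delta}(x)\subset\Omega.\tag{4.2}$$

**Lemma 4.4.** *For q.e. $x\in\mathcal A_+$, the limit $\mathsf H(x)=\lim_{\delta\to0}D^2\bar w^\delta(x)$ exists and has rank at most one.*

*Proof.* **Existence of the limit.** Write $\bar w=z-\Phi*\bar\lambda$. Since $\Delta z=\bar f$, we have $z\in H^3_{\rm loc}(\Omega)$. By (C1) and (C3), it suffices to consider points $x\in\mathcal A_+$ that are Lebesgue points of $D^2z$ and $\bar p$, and at which $\Phi*|\nabla\bar p|^2$ is finite.

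Let $\theta(r)=|\{\bar p=0\}\cap B_r(x)|/|B_r|$. For small $r$, the mean of $\bar p$ over $B_r(x)$ exceeds $\bar p(x)/2$. Poincaré's inequality then gives

$$\bar p(x)^2\,\theta(r)\le Cr^{2-d}\int_{B_r(x)}|\nabla\bar p|^2\,dy.$$

Hence $\theta(r)/r$ is integrable near $0$. Since $\bar\lambda$ is bounded and $\bar\lambda\bar p=0$, it follows that

$$\int\bar\lambda(y)\,|x-y|^{-d}\,dy<\infty.\tag{4.3}$$

The kernel $D^2\Phi^\delta(y)$ is bounded by $C|y|^{-d}$ and equals $D^2\Phi(y)$ for $|y|>\delta$. So $D^2(\Phi*\bar\lambda)^\delta(x)$ converges by dominated convergence. As $D^2z^\delta(x)$ also converges, $\mathsf H(x)$ exists.

**Second-order expansion.** The functions $W_r(y)=r^{-2}\bar w(x+ry)$ satisfy $0\le W_r\le C|y|^2$ on balls exhausting $\mathbb R^d$. By (4.3), $\Delta W_r\to\Delta z(x)$ in $L^1_{\rm loc}$. By Liouville's theorem, every limit $W$ as $r\to0$ is a quadratic form. Its Hessian is $D^2(\rho*W)(0)=\lim_rD^2\bar w^r(x)=\mathsf H(x)$. Therefore

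$$\bar w(x+y)=\tfrac12y^\top\mathsf H(x)y+o(|y|^2),\qquad\mathsf H(x)\ge0.\tag{4.4}$$

**The rank.** If $\mathsf H(x)$ is invertible, then $x$ is isolated in $\mathcal A$. There are only countably many such points.

The remaining case of rank at least two is $d=3$ and $\ker\mathsf H(x)=\mathbb R\xi$ with $|\xi|=1$. Choose $i$ with $|\xi_i|>1/2$. By (4.4), there is $l\in\mathbb N$ such that $|y-x|\le2|y_i-x_i|$ for all $y\in\mathcal A\cap B_{1/l}(x)$. The points $x$ belonging to a given pair $(i,l)$ thus lie locally on a Lipschitz curve. By (C3), the points of rank at least two form a set of capacity zero. $\square$

**Lemma 4.5.** *For every unit vector $e$, we have $\sigma_e\le\alpha\,(e^\top\mathsf He)\,\bar\mu$ on $\mathcal A_+$.*

*Proof.* Write $\partial=\partial_e$ and let $0\le\varphi\in C_c^\infty(\Omega)$. For $v\in H^3_{\rm loc}(\Omega)$ and $p\in H^1(\Omega)$,

$$\langle-\Delta p,\varphi\,\partial^2v\rangle-\int\partial\Delta v\;\partial(\varphi p)=\int\partial^2v\,(2\nabla p\cdot\nabla\varphi+p\Delta\varphi).\tag{4.5}$$

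For smooth functions this is integration by parts, and the general case follows by density.

Insert $(v,p)=(w_n,p_n)$ and use $\partial^2\lambda_n=\beta_n''(w_n)(\partial w_n)^2-m_n\partial^2w_n$. The two terms containing $m_np_n\partial^2w_n$ cancel, which leaves

$$\int\partial f_n\,\partial(\varphi p_n)+\int\varphi p_n\beta_n''(w_n)(\partial w_n)^2=\int\partial^2w_n\,(\varphi h_n-2\nabla p_n\cdot\nabla\varphi-p_n\Delta\varphi).$$

The choice $(v,p)=(\bar w^\delta,\bar p)$ gives

$$\int\partial\bar f^\delta\,\partial(\varphi\bar p)+\int\varphi\,\partial^2\bar w^\delta\,d\bar\mu+\int\varphi\bar p\,\partial^2\bar\lambda^\delta=\int\partial^2\bar w^\delta\,(\varphi\bar h-2\nabla\bar p\cdot\nabla\varphi-\bar p\Delta\varphi).$$

Both $w_n$ and $\bar w^\delta$ tend to $\bar w$ strongly in $H^2_{\rm loc}$, so the two right-hand sides have the same limit. From $f_n=F+p_n/\alpha$ and weak lower semicontinuity for $p_n^-$, we obtain

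$$\liminf_n\int\partial f_n\,\partial(\varphi p_n)\ge\int\partial\bar f\,\partial(\varphi\bar p)+\frac1\alpha\int\varphi\,d\sigma_e.$$

Since $\beta_n''\ge0$, we conclude that

$$\frac1\alpha\int\varphi\,d\sigma_e\le\limsup_{\delta\to0}\int\varphi\,\partial^2\bar w^\delta\,d\bar\mu+\limsup_{\delta\to0}\int\varphi\bar p\,\partial^2\bar\lambda^\delta+\limsup_{n\to\infty}\int\varphi p_n^-\beta_n''(w_n)|\nabla w_n|^2.\tag{4.6}$$

**The first term.** By (4.2), Lemma 4.4, and dominated convergence, it is at most

$$\int_{\mathcal A_+}\varphi\,e^\top\mathsf He\,d\bar\mu+C\int_{\{\bar p\le0\}}\varphi\,d\nu.$$

**The second term.** The function $k=\Phi*\rho-\Phi$ is nonnegative, integrable, and zero outside $B_1$. With $k_r=r^{-d}k(\cdot/r)$, we have $\rho_r-\delta_0=r^2\Delta k_r$. Since $\Delta|\bar p|\le\nu$ and $\bar\lambda\bar p=0$, this implies

$$\bar\lambda\,(\rho_r*|\bar p|)\le r^2\,\bar\lambda\,(k_r*\nu)$$

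a.e. at distance greater than $r$ from $\partial\Omega$. Furthermore, $|\partial^2\rho_\delta|\le C\delta^{-2}\rho_{2\delta}$. With $\varphi^{[r]}(x)=\sup_{B_r(x)}\varphi$, two applications of Fubini's theorem give

$$\Big|\int\varphi\bar p\,\partial^2\bar\lambda^\delta\Big|\le C\delta^{-2}\int\varphi^{[2\delta]}\bar\lambda\,(\rho_{2\delta}*|\bar p|)\le C\int\varphi^{[4\delta]}(k_{2\delta}*\bar\lambda)\,d\nu.$$

The functions $k_{2\delta}*\bar\lambda$ are uniformly bounded. They tend to zero at every Lebesgue point $x$ of $\bar p$ with $\bar p(x)\ne0$, because $\{\bar\lambda>0\}$ has density zero there. By (C1) and (C2), the second term is at most $C\int_{\{\bar p=0\}}\varphi\,d\nu$.

**The third term.** We have $\beta_n''(w_n)|\nabla w_n|^2=\Delta\lambda_n+m_n(f_n-\lambda_n)\le\Delta\lambda_n+Mm_n$, and

$$\int\varphi p_n^-\Delta\lambda_n=\langle\Delta p_n^-,\varphi\lambda_n\rangle+\int\lambda_n(2\nabla p_n^-\cdot\nabla\varphi+p_n^-\Delta\varphi).$$

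The last integral tends to zero, because $\lambda_n\to\bar\lambda$ strongly in $L^2$, and $\bar p$ and $\nabla\bar p$ vanish a.e. on $\{\bar\lambda>0\}$. Now use $\Delta p_n^-\le\nu_n^-+|h_n|$, $m_np_n^-\le\nu_n^-$, and $0\le\lambda_n\le M$. The third term is then at most

$$2M\int\varphi\,d\nu^-+\int\varphi\bar\lambda|\bar h|\,dx.$$

Altogether, (4.6) yields the inequality of measures

$$\alpha^{-1}\sigma_e\le1_{\mathcal A_+}(e^\top\mathsf He)\,\bar\mu+C1_{\{\bar p\le0\}}\nu+2M\nu^-+\bar\lambda|\bar h|\,dx.$$

By Lemmas 3.1 and 3.2, the last three measures vanish on $\{\bar p>0\}$. $\square$

*Proof of Theorem 4.1.* **The positive part.** Let $X=d\sigma/d\nu$. We apply Lemmas 4.3 and 4.5 to a countable dense set of directions. At $\nu$-a.e. point of $\mathcal A_+$, this gives the matrix inequalities

$$0\le X\le\alpha\frac{d\bar\mu}{d\nu}\,\mathsf H,\qquad X\le\tfrac12(\operatorname{tr}X)\,I.$$

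By the first one and Lemma 4.4, $X$ has rank at most one, so its largest eigenvalue is $\operatorname{tr}X$. The second one then forces $X=0$. By Lemma 4.2, $\sigma=0$ on $\mathbb R^d$. Hence $p_n^+\to\bar p^+$ in $H_0^1(\Omega)$.

**The negative part.** Testing the adjoint equation with $-p_n^-$ gives

$$\|\nabla p_n^-\|^2\le-(h_n,p_n^-)\to-(\bar h,\bar p^-)=\|\nabla\bar p^-\|^2-\langle\bar\mu,\bar p^-\rangle.$$

Together with $p_n^-\rightharpoonup\bar p^-$, this proves (4.1).

**Local minimizers.** We need the sign condition of strong stationarity [16] and recall its short proof. Let $\xi=1_{\mathcal A\cap\{\bar p<0\}}\nu\in H^{-1}(\Omega)$. Since $\xi\ge0$ is concentrated on $\mathcal A$, we have $S(\bar q-t\xi)=\bar u$ for $t>0$. Thus $\|S(\bar q-tz)-\bar u\|_{H^1}\le Ct\|z-\xi\|_{H^{-1}}$ for $z\in L^2(\Omega)$. Local optimality then implies

$$0\le(\bar p,z)+C\|z-\xi\|_{H^{-1}}.$$

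Letting $z\to\xi$ in $H^{-1}(\Omega)$, we find $\int\bar p\,d\xi\ge0$, so $\xi=0$. Hence $\langle\bar\mu,\bar p^-\rangle=0$, and part 2 follows from (4.1) and (3.1). $\square$

## 5. A posteriori estimation of the regularization error

The estimator [15, (4.12)] is $\eta_\gamma=\gamma(\langle\dot u_\gamma,\mu_\gamma\rangle+\langle\dot\lambda_\gamma,p_\gamma\rangle)$, where the dot denotes the derivative along the path. Whenever this derivative exists, $\dot\lambda_\gamma=3\lambda_\gamma/\gamma-m_\gamma\dot u_\gamma$, and the terms containing $\dot u_\gamma$ cancel. The estimator therefore equals

$$\eta_n:=3(\lambda_n,p_n)=\varepsilon_n(\mu_n,\lambda_n^{1/3}).\tag{5.1}$$

We take (5.1) as the definition, so no differentiability of the path is needed.

The functions $|p_n|+\Phi*|h_n|$ and $|\bar p|+\Phi*|\bar h|$ are subharmonic. The potentials in these sums are continuous and converge uniformly on $\Omega$. Consequently,

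$$p^*(x):=\lim_{r\to0}\frac1{|B_r|}\int_{B_r(x)}|\bar p|\,dy$$

exists everywhere in $\Omega$, is upper semicontinuous, and equals $|\bar p|$ q.e. It follows that every point is a Lebesgue point of $p^*$. The mean value inequality also gives

$$\limsup_n|p_n(x_n)|\le p^*(x_0)\quad\text{whenever }x_n\to x_0\in\Omega.\tag{5.2}$$

Let $\mathcal N=\{x\in\mathcal A:F(x)>0,\ p^*(x)=0\}$. Let $\Sigma$ be the set of points of $\mathcal N$ at which $\mathcal A$ has Lebesgue density zero, and put $G=\mathcal N\setminus\Sigma$.

**Assumption 2.**

1. $F$ is continuous in $\Omega$.
2. For some $c>0$, the set $\{\bar w\le c\}$ is a compact subset of $\Omega$.
3. $\Sigma$ has capacity zero.

**Remark 1.** Part 2 holds if $\Omega$ is Lipschitz and $\psi\in C(\overline\Omega)$ is negative on $\partial\Omega$. Part 3 concerns only the singular contact points with $F>0$ and $p^*=0$. It does not restrict the rest of $\mathcal A$, and so allows biactive sets of positive measure and contact along hypersurfaces on which $\bar p>0$.

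**Theorem 5.1.** *Let $q_n\to\bar q$ be global minimizers of $(\mathrm P_{\gamma_n})$, and let Assumptions 1 and 2 hold. Then*

$$\lim_n\gamma_n\big(J(\bar q,\bar u)-J(q_n,u_n)\big)=\lim_n\gamma_n\eta_n=\Lambda,$$

*where*

$$\Lambda:=\int_{G\cap\operatorname{int}\mathcal A}F^{1/3}\,d\bar\mu+\frac34\int_{G\cap\partial\mathcal A}F^{1/3}\,d\bar\mu.$$

*In particular, the effectivity index of $\eta_n$ tends to one if $\Lambda\ne0$.*

We assume these hypotheses for the rest of the section. Let $L=(M+1)^{1/3}$, and fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le L$. We treat three cases together, always with $\ell_n=v_n^-/\varepsilon_n$ and $y_n=Y_n-\zeta$.

* **(a)** $v_n=w_n$, $\ \tilde v_n=S(q_n-\varepsilon_n\Delta\zeta)-\psi$, and $Y_n=(\tilde v_n-v_n)/\varepsilon_n$.
* **(b)** $v_n=S_{\gamma_n}(\bar q+\varepsilon_n\Delta\zeta)-\psi$, $\ \tilde v_n=\bar w$, and $Y_n=(\tilde v_n-v_n)/\varepsilon_n$.
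* **(c)** $v_n$ and $\tilde v_n$ are as in (a), and $Y_n\in H_0^1(\Omega)$ solves $\Delta(Y_n-\zeta)=m_n(Y_n-\ell_n)$.

Cases (a) and (b) will bound the error from above and below, and (c) will give the estimator. In all cases $y_n$ is continuous, and for large $n$ we have a.e.

$$(Y_n-\ell_n)\Delta y_n\ge0,\qquad|y_n|\le L,\qquad\Delta y_n=0\ \text{ on }\{v_n>L\varepsilon_n\}.\tag{5.3}$$

Indeed, in (a) and (b) we have $\varepsilon_n\Delta y_n=\ell_n^3-\tilde\lambda_n$, where $\tilde\lambda_n\ge0$ is the multiplier of $\tilde v_n$, and $\varepsilon_n(Y_n-\ell_n)=\tilde v_n-v_n^+$. The product of these is $\tilde v_n\ell_n^3+v_n^+\tilde\lambda_n\ge0$. In (c), the first relation is immediate. Since $0\le\ell_n\le L$ by Lemma 3.1, testing with $(\pm y_n-L)^+$ gives the second relation. The third follows from it and complementarity.

If $p^*(x_0)=0$, then (5.2) and the upper semicontinuity of $p^*$ show that

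$$\|f_n-F(x_0)\|_{L^\infty(B_{R_n}(x_0))}+\|\bar f-F(x_0)\|_{L^\infty(B_{R_n}(x_0))}\to0\quad\text{whenever }R_n\to0.\tag{5.4}$$

The next lemma is a form of the stability of regular free boundary points [4, 5]. Appendix B gives a proof adapted to (5.4).

**Lemma 5.2.** *The set $G$ is relatively open in $\mathcal A$, and $|G\cap\partial\mathcal A|=0$. Let $x_0\in G$, $a=F(x_0)^{1/3}$, $x_n\to x_0$, $r_n\to0$, and $\tilde v_n(x_n)\le Cr_n^2$. Then every locally uniform limit of $r_n^{-2}\tilde v_n(x_n+r_ny)$ is either zero or of the form $\frac{a^3}2(t^+)^2$, where $t=y\cdot e-t_0$ and $|e|=1$. If $x_0\in G\cap\operatorname{int}\mathcal A$, then $\tilde v_n=0$ in a fixed neighborhood of $x_0$ for large $n$.*

**Lemma 5.3.** *Let $x_n\to x_0\in\mathcal A$ and $v_n(x_n)\le L\varepsilon_n$.*

1. *Let $x_0\in G$ and $a=F(x_0)^{1/3}$. Then $\limsup|Y_n(x_n)|\le C_0a$ with an absolute constant $C_0\ge1$. If $v_n(x_n)\ge0$, then $Y_n(x_n)\to\frac34a$. If $x_0\in\operatorname{int}\mathcal A$, then $Y_n(x_n)\to a$.*
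2. *If $p^*(x_0)=0$ and $F(x_0)\le0$, then $\ell_n(x_n)\to0$.*
3. *In cases* (a) *and* (c), *if $|p_n(x_n)|\to p^*(x_0)>0$, then $\ell_n(x_n)\to0$.*

*Proof.* Along a subsequence, $\varepsilon_n^{-1}v_n(x_n+\sqrt{\varepsilon_n}\,y)$ converges locally uniformly to some $V\ge-L$. If $p^*(x_0)=0$, then $\Delta V=F(x_0)-(V^-)^3$ by (5.4).

**Part 1.** We use the following Liouville property. Let $Z$ be a bounded solution of $\Delta Z=cZ$ in $\mathbb R^d$, where $c\ge0$ is bounded and $c\ge c_0>0$ on a half-space. Then $Z=0$. Indeed, $\Delta Z^2\ge2cZ^2$, and a cutoff function gives $\int_{B_R}cZ^2\le CR^{d-2}$. The mean value inequality on large balls then yields $\sup Z^2\le\frac12\sup Z^2$.

Let $V_*>-a$ be the increasing solution on $\mathbb R$ of

$$\tfrac12(V_*')^2=a^3V_*+\tfrac14(V_*^-)^4+\tfrac34a^4,$$

translated so that $V_*(t)=\frac{a^3}2t^2-\frac34a$ wherever $V_*\ge0$. It solves $V_*''=a^3-(V_*^-)^3$, and $V_*+a$ and $V_*'$ decay exponentially as $t\to-\infty$.

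Let $\tilde V$ be the limit of the equally rescaled $\tilde v_n$. By (5.3), $V-\tilde V$ is bounded. By Lemma 5.2, either $\tilde V=0$ or $\tilde V=\frac{a^3}2(t^+)^2$. Put $Z=V+a$ in the first case and $Z=V-V_*(t)$ in the second. Then $Z$ is bounded and $\Delta Z=cZ$, where $c$ is a difference quotient of $s\mapsto-(s^-)^3$. It has a positive lower bound wherever the comparison function is at most $-a/2$. Hence $V=-a$ or $V=V_*(t)$, respectively.

Let $Y$ be the locally uniform limit of $Y_n(x_n+\sqrt{\varepsilon_n}\,y)$, along a further subsequence. In (a) and (b), $Y=\tilde V-V$. In (c), $Y$ is a bounded solution of $\Delta Y=3(V^-)^2(Y-V^-)$, which is unique by the Liouville property. If $V=-a$, then $Y=a$ in all cases. Otherwise, direct substitution shows that

$$Y=\tfrac{a^3}2(t^+)^2-V_*(t)\ \text{ in (a) and (b)},\qquad Y=\tfrac t2V_*'(t)-V_*(t)\ \text{ in (c)}.$$

Both functions equal $\frac34a$ wherever $V_*\ge0$. By scaling, both are bounded by $C_0a$. Finally, $\tilde V=0$ if $x_0\in\operatorname{int}\mathcal A$.

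**Part 2.** Here $V^-$ is bounded and $\Delta V^-\ge(V^-)^3$. Hence $\int_{B_R}(V^-)^3\le CR^{d-2}$, and the mean value inequality gives $V^-=0$.

**Part 3.** The functions $\varepsilon_nh_n(x_n+\sqrt{\varepsilon_n}\,y)$ have $L^2$-norm $O(\varepsilon_n^{1-d/4})$. So a subsequence of $p_n(x_n+\sqrt{\varepsilon_n}\,y)$ converges locally uniformly to a solution of $\Delta P=3(V^-)^2P$. By (5.2), the subharmonic function $|P|$ attains its positive maximum at $0$. Thus $P$ is a nonzero constant, and $V^-=0$. $\square$

*Proof of Theorem 5.1.* **Choice of $\zeta$.** By Theorem 4.1 and (C1), we may assume that $p_n\to\bar p$ uniformly outside open sets of arbitrarily small capacity. Let $0<\kappa<1$. The constants $C$ below do not depend on $\kappa$. Choose an open set $O\supset\Sigma$ and $0\le\chi\in H_0^1(\Omega)$ such that

* $\chi\ge1$ on $O$ and $\|\nabla\chi\|\le\kappa$;
* on $\Omega\setminus O$, we have $|\bar p|=p^*$ and $p_n\to\bar p$ uniformly.

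In particular, $\bar p$ is continuous on $\Omega\setminus O$.

The function $\vartheta=\frac34F^{1/3}1_G$ is continuous on the compact set $\mathcal A\setminus O$. Indeed, $G$ is relatively open in $\mathcal A$, and at every other point of $\mathcal A\setminus O$ we have $\bar p\ne0$ or $F\le0$. So we can choose $\zeta$ with $|\zeta-\vartheta|\le\kappa$ on $\mathcal A\setminus O$. Then

$$|\zeta-\vartheta|\le\kappa+L\chi\quad\text{q.e. on }\mathcal A.\tag{5.5}$$

The set $G_\kappa=\{x\in\mathcal A\setminus O:\bar p(x)=0,\ F(x)\ge\kappa^3\}$ is a compact subset of $G$. Choose an open set $U$ with $G_\kappa\subset U\Subset\Omega$ and $\overline U\cap\mathcal A\subset G$. With $C_1=C_0+3$, define

$$D_n=U\cap\{v_n<0\},\qquad T_n=\{|y_n|\ge C_1\kappa\}\setminus(D_n\cup O).$$

**A sign condition.** We claim that, for large $n$,

$$T_n\cap\partial D_n=\emptyset\qquad\text{and}\qquad y_n\Delta y_n\ge0\ \text{ a.e. on }T_n.\tag{5.6}$$

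Otherwise, choose points $x_n\in T_n$ that violate one of these relations along a subsequence. For the second relation, we choose them outside the null sets on which the a.e. relations above fail. By (5.3), $v_n(x_n)\le L\varepsilon_n$. By part 2 of Assumption 2, we may assume that $x_n\to x_0\in\mathcal A\setminus O$.

If $x_0\in G_\kappa$, then $x_n\in U\setminus D_n$, so $v_n(x_n)\ge0$. Lemma 5.3 gives $|y_n(x_n)|\to|\vartheta-\zeta|(x_0)\le\kappa$. If $x_0\in G\setminus G_\kappa$, then $F(x_0)<\kappa^3$, and the lemma gives $\limsup|y_n(x_n)|\le(C_0+2)\kappa$. Both conclusions contradict $x_n\in T_n$.

If $x_0\notin G$, then $x_0\notin\overline U$, so $y_n\Delta y_n<0$ at $x_n$. By (5.3), $y_n(x_n)$ lies between $0$ and $(\ell_n-\zeta)(x_n)$. Since $\zeta(x_0)\le\kappa$, this forces

$$\ell_n(x_n)\ge y_n(x_n)\ge C_1\kappa,\qquad\Delta y_n(x_n)<0.$$

If $\bar p(x_0)=0$, this contradicts part 2 of Lemma 5.3. If $\bar p(x_0)\ne0$, it contradicts part 3 in cases (a) and (c). In case (b), $\Delta y_n(x_n)<0$ implies $\bar\lambda(x_n)>0$ and hence $\bar p(x_n)=0$, so $\bar p(x_0)\ne0$ is impossible. This proves (5.6).

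**The limit of $y_n$.** The function $(|y_n|-C_1\kappa-L\chi)^+$ vanishes on the open set $O\cup\{|y_n|<C_1\kappa\}$, which contains $\partial D_n$. Hence

$$z_n=1_{\Omega\setminus D_n}\big(|y_n|-C_1\kappa-L\chi\big)^+$$

and $z_n\operatorname{sgn}y_n$ belong to $H_0^1(\Omega)$. By (5.6),

$$0\le(\Delta y_n,z_n\operatorname{sgn}y_n)=-\|\nabla z_n\|^2-L(\nabla z_n,\nabla\chi).$$

Thus $\|\nabla z_n\|\le L\kappa$, and so $\|y_n\|_{L^2(\Omega\setminus D_n)}\le C\kappa$.

Every point outside $G$ eventually lies outside $D_n$. On $G$, Lemmas 5.2 and 5.3 give $y_n\to F^{1/3}-\zeta$ a.e. With (5.5) and dominated convergence, we get

$$\limsup_n\big\|y_n-\tfrac14F^{1/3}1_G\big\|\le C\kappa.$$

On the open set $G\cap\operatorname{int}\mathcal A$ we have $\bar p=0$, and hence $\bar\mu=\bar h\,dx$. Therefore $\Lambda=\int\vartheta\,d\bar\mu+\frac14\int_GF^{1/3}\bar h\,dx$. Using (5.5) again, with $|\bar\mu|\le1_{\mathcal A}\nu$, we find

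$$\limsup_n|I_n-\Lambda|\le C\kappa,\qquad\text{where }I_n:=\langle\bar\mu,\zeta\rangle+(\bar h,y_n)=(\bar h,Y_n)+(\bar p,\Delta\zeta).\tag{5.7}$$

**Conclusion.** Let $e_n=J(\bar q,\bar u)-J(q_n,u_n)$. All states in (a) and (b) converge to $\bar u$ in $H_0^1(\Omega)$, and $Y_n$ is bounded in $L^2(\Omega)$. Optimality of $\bar q$ and of $q_n$, respectively, and a first-order expansion give

$$\begin{aligned}e_n&\le J(q_n-\varepsilon_n\Delta\zeta,\,u_n+\varepsilon_nY_n)-J(q_n,u_n)=\varepsilon_n\big(I_n+o(1)\big)&&\text{in case (a)},\\ e_n&\ge J(\bar q,\bar u)-J(\bar q+\varepsilon_n\Delta\zeta,\,\bar u-\varepsilon_nY_n)=\varepsilon_n\big(I_n+o(1)\big)&&\text{in case (b)}.\end{aligned}$$

In case (c), testing the adjoint equation with $y_n$ gives $(h_n,y_n)=(\mu_n,\ell_n-\zeta)$. By (5.1), this means $\gamma_n\eta_n=I_n+o(1)$. Now apply (5.7) and let $\kappa\to0$. $\square$

## 6. Examples

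### 6.1. First example

We show that Assumption 1 cannot simply be omitted. The construction uses balls of the critical size of [9].

**Proposition 6.1.** *Let $\Omega=B_3\subset\mathbb R^3$. There are $\psi\in H_0^1(\Omega)\cap C(\overline\Omega)$ and $q_d\in H_0^1(\Omega)$ with the following property. For $J(q,u)=\frac12\|u+1\|^2+\frac12\|q-q_d\|^2$, problem* (P) *has a unique global minimizer, but the multipliers of global minimizers of $(\mathrm P_\gamma)$ do not converge strongly in $H^{-1}(\Omega)$.*

*Proof.* **The data.** Let $Q=[0,1]^2\times\{0\}$ and $N_k=10^{2^k}$ for $k\ge1$. Divide $Q$ into $N_k$ equal squares, and let $E_k$ be the union of the closed balls of radius $1/N_k$ about their centers. Let $\varrho$ be the distance to the closed set $Q\cup\bigcup_kE_k$.

For $t\le1$ we have $|\{0<\varrho<t\}|\le Ct$. Indeed, balls of radius at most $t$ contribute only points within distance $2t$ of $Q$, and the others contribute at most $C\sum_kt/N_k$. Consequently,

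$$\psi:=-(9-|x|^2)\varrho^{2/3}\in H_0^1(\Omega).$$

Set $\bar\mu=c\,\mathcal H^2|_Q$ and $\hat\mu_k=c\,1_{E_k}/|E_k|$. Let $\bar p,\hat p_k\in H_0^1(\Omega)$ solve $-\Delta\bar p=1-\bar\mu$ and $-\Delta\hat p_k=1-\hat\mu_k$. The Newtonian potentials of these measures are bounded by $Cc$, uniformly in $k$. For small $c>0$, the functions $\bar p$ and $\hat p_k$ are therefore at least $\frac12$ in $B_2$, and nonnegative in $\Omega$ by the maximum principle.

On the cube of side $N_k^{-1/2}$ about each center, $\hat\mu_k-\bar\mu$ annihilates affine functions and has total variation $2c/N_k$. The Bramble–Hilbert lemma gives $|\langle\hat\mu_k-\bar\mu,\phi\rangle|\le CN_k^{-3/4}\|\phi\|_{H^2}$. By duality, $\|\hat p_k-\bar p\|\le CN_k^{-3/4}$.

Take $q_d=\bar p$. For $u=S(q)$ with multiplier $\lambda$,

$$J(q,u)-J(0,0)=\langle\bar\mu,u\rangle+\langle\lambda,\bar p\rangle+\tfrac12\|u\|^2+\tfrac12\|q\|^2\ge\tfrac12\|q\|^2.$$

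So $\bar q=0$ is the unique global minimizer, with state $\bar u=0$ and dual variables $\bar p$ and $\bar\mu$.

**An energy estimate.** Let $N=N_k$ and $\gamma=N^{5/3}$. Let $(q,u,\lambda,p,\mu)$ belong to a global minimizer of $(\mathrm P_\gamma)$. By [15, Theorem 3.4], $q\to0$, $u\to0$, and $\mu\rightharpoonup\bar\mu$ as $k\to\infty$. For large $k$ we have $u\ge(-\Delta)^{-1}q\ge-1$, and hence $0\le p\le C$ and $\mu\ge0$.

Test $\mu-\hat\mu_k=u+\Delta(p-\hat p_k)$ with $u$. Using $p=\bar p-q$ and $\mu(u-\psi)=-3\lambda p$, we obtain

$$(\mu,|\psi|)+(2p+\hat p_k,\lambda)+\|q\|^2+\|u\|^2=-(\hat\mu_k,u)-(\hat p_k-\bar p,q).$$

On $E_k$ we have $-u\le\lambda^{1/3}/\gamma$, and $\int(\hat\mu_k/\gamma)^{3/2}\le CN^{-3/2}$. Young's inequality yields

$$(\mu,|\psi|)+\int_{B_2}\lambda\,dx+\|q\|^2+\|u\|^2\le CN^{-3/2}.\tag{6.1}$$

**Concentration of $\mu$.** Let $t=N^{-17/8}$. By (6.1), the mass of $\mu$ on $B_2\cap\{\varrho\ge t\}$ is at most $CN^{-1/12}$.

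Since $\mu\le C\gamma\lambda^{2/3}$, Hölder's inequality and (6.1) give $\int_X\mu\le C(N^2|X|)^{1/3}$ for measurable $X\subset B_2$. The set $\{0<\varrho<t\}\cup\bigcup_{i>k}E_i$ has measure $o(N^{-2})$, so its mass also tends to zero.

Choose cutoff functions $0\le\phi_i\le1$ that equal one on $E_i$ and are supported in the doubled balls, with $\|\nabla\phi_i\|\le C$ and $\|\Delta\phi_i\|\le CN_i$. Then $\langle\bar\mu,\phi_i\rangle\le4\pi c/N_i$. From $\mu-\bar\mu=u-\Delta q$ and (6.1),

$$\sum_{i<k}(\mu,\phi_i)\le\frac{8\pi c}{100}+CN^{-3/4}\sum_{i<k}N_i\le\frac c2+o(1).$$

On the other hand, $\liminf\int_{B_2}\mu\ge c$ by weak convergence. Hence $\liminf(\mu,\phi_k)\ge c/2$. Since $\phi_k$ is bounded in $H_0^1(\Omega)$ and $\langle\bar\mu,\phi_k\rangle\to0$, the convergence of $\mu$ is not strong. $\square$

**Remark 2.** With the same objective and the obstacle $\psi=-x_3^2$, Assumption 1 holds and $\bar q=0$ is still the unique global minimizer. Here $\langle\bar\mu,\bar p\rangle\ge c/2$. So the energy argument mentioned in the introduction does not apply, whereas Theorem 4.1 does.

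### 6.2. Second example

Consider the example of [15, Section 6.1], with the volume force absorbed into the control. Put $s=\sin(\pi x_1)\sin(\pi x_2)$ and $\Omega_1=(0.375,0.625)^2$. The solution given there has $F=2\pi^2s$, $\bar p=0$, and $\bar\mu=(s-\frac14)1_{\Omega_1}$. Thus

$$\Lambda=\int_{\Omega_1}(2\pi^2s)^{1/3}\big(s-\tfrac14\big)\,dx\approx0.1162,\qquad\frac{\Lambda}{J(\bar q,\bar u)}\approx7.58.$$

For $\alpha=1$ and $10^4\le\gamma\le10^7$, Table 6.3 of [15] reports relative errors equal to $7.58/\gamma$ to the printed accuracy. This is only a consistency check, since we have not verified part 3 of Assumption 2 for these data.

## 7. Conclusions

For the Laplacian and the data of Section 2, the dual variables converge strongly whenever stationary controls tend to a local minimizer. In the full generality of [15, Theorem 3.4], this is false. Under the additional Assumption 2, strong convergence leads to a first-order expansion of the optimal value and justifies the regularization error estimator of [15].

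Two questions remain open. We do not know whether $p_\gamma^-$ converges strongly along every convergent sequence of stationary points. Nor do we know whether the estimator remains asymptotically exact when $\Sigma$ has positive capacity.

## Appendix A. Proof of Lemma 3.1

Test $\Delta w_n=f_n-\lambda_n$ with $\min(\lambda_n,k)\in H_0^1(\Omega)$ and let $k\to\infty$. Since $\beta_n$ is nonincreasing, this gives $\|\lambda_n\|^2\le(f_n,\lambda_n)$. So $\lambda_n$ is bounded in $L^2(\Omega)$, and $u_n$ is precompact in $H_0^1(\Omega)$.

Because $w_n^-=\varepsilon_n\lambda_n^{1/3}\to0$ and $(\lambda_n,w_n)\le0$, every accumulation point solves the obstacle problem with control $\bar q$. Thus $u_n\to\bar u$ and $\lambda_n\rightharpoonup\bar\lambda$. Since $\bar w\in H^2_{\rm loc}(\Omega)$, we have $\Delta\bar w=0$ a.e. on $\mathcal A$, and so $\bar\lambda=\bar f1_{\mathcal A}$. Hence

$$\limsup_n\|\lambda_n\|^2\le(\bar f,\bar\lambda)=\|\bar\lambda\|^2,$$

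and $\lambda_n\to\bar\lambda$ strongly. Stampacchia's estimate and interior regularity give $u_n-\bar u\to0$ in $L^\infty\cap H^2_{\rm loc}$. Testing with $\big(w_n^--\varepsilon_n\|f_n\|_{L^\infty}^{1/3}\big)^+$ yields $\lambda_n\le\|f_n\|_{L^\infty}$.

Next, $h_n\to\bar h$ in $L^2(\Omega)$ and $m_n\ge0$. The energy estimate and Stampacchia's estimate therefore bound $p_n$ in $H_0^1\cap L^\infty$, as well as $\int m_np_n^2$. Since $p_n\to\bar p$ in $L^2(\Omega)$, part 2 follows. Finally,

$$\int\bar\lambda\bar p^2=\lim_n\frac{\varepsilon_n}3\int\lambda_n^{1/3}m_np_n^2=0.\qquad\square$$

## Appendix B. Proof of Lemma 5.2

We use two known results, see [5, 8], [17, Chapters 3 and 5], and also [10].

* *Global solutions.* Let $a>0$, and let $W\ge0$ be an entire solution of $\Delta W=a^31_{\{W>0\}}$ with at most quadratic growth. Then $W$ is convex. If $\limsup_{R\to\infty}|\{W=0\}\cap B_R|/|B_R|>0$, then $W$ is zero or a half-space solution $\frac{a^3}2((y\cdot e-t_0)^+)^2$.
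* *Nondegeneracy.* Let $v\ge0$ be continuous, with $\Delta v\ge c>0$ on $\{v>0\}\cap B_r(x)$ and $x\in\overline{\{v>0\}}$. Then $\sup_{B_r(x)}v\ge cr^2/(2d)$.

We have $\Delta\tilde v_n=\tilde f_n1_{\{\tilde v_n>0\}}$, where $\tilde f_n=f_n+\varepsilon_n\Delta\zeta$ or $\tilde f_n=\bar f$. Moreover, $\tilde v_n\to\bar w$ uniformly. By (5.4), $\tilde f_n$ and $\bar f$ are at least $a^3/2$ in a fixed neighborhood of $x_0$ for large $n$. Nondegeneracy gives the assertion about interior points.

By (2.1) and (5.4), the rescalings in the lemma converge along subsequences to global solutions. Their Laplacians converge weakly, and hence so do the indicator functions of their zero sets. For the same reason, $1_{\{\tilde v_n=0\}}\rightharpoonup1_{\mathcal A}$ near $x_0$.

**Centers in the contact set.** Suppose that $\tilde v_n(x_n)=0$, and let $\theta_n(r)$ be the volume fraction of $\{\tilde v_n=0\}$ in $B_r(x_n)$. Choose $0<b<\frac14$ such that $2b$ is smaller than the upper density of $\mathcal A$ at $x_0$. A diagonal argument gives $R_n\to0$ with $R_n>r_n$ and $\theta_n(R_n)\ge2b$ for large $n$.

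We claim that $\theta_n(r_n)\ge b$ for large $n$. If not, let $s_n\in(r_n,R_n)$ be the largest radius with $\theta_n(s_n)=b$, along a subsequence. Rescaling by $s_n$ gives a global solution $W$ with $W(0)=0$, whose volume fractions satisfy $\theta_W(1)=b$. Along a further subsequence, one of the following holds.

* $R_n/s_n\to T\in[1,\infty)$. Then $\theta_W(T)\ge2b$. This is impossible, because $\theta_W$ is nonincreasing by convexity.
* $R_n/s_n\to\infty$. Then $\theta_W\ge b$ on $[1,\infty)$, so $W$ is zero or a half-space solution. This gives $\theta_W(1)\ge\frac12$, again a contradiction.

Applying the claim to $Rr_n$ for every $R>0$, we see that each limit at scale $r_n$ is zero or a half-space solution.

**General centers.** The distance $d_n$ from $x_n$ to $\{\tilde v_n=0\}$ tends to zero, since $\mathcal A$ has positive measure in every neighborhood of $x_0$. If $d_n>0$, rescale by $d_n$ about a nearest contact point $x_n'$, and let $(x_n-x_n')/d_n\to\xi$ along a subsequence. The limit $W$ is zero or a half-space solution, and $|\{W=0\}\cap B_1(\xi)|=0$. Hence $W(\xi)\ge a^3/2$.

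It follows that $d_n^2\le C\tilde v_n(x_n)\le Cr_n^2$. The rescalings about $x_n$ are thus bounded translates of rescalings about contact points.

**The set $G$.** Apply the claim with $\tilde v_n=\bar w$. It shows that $\mathcal A$ has lower density at least $b$ at every $x\in\mathcal A$ near $x_0$. Near $x_0$ we have $\bar\lambda=\bar f>0$ a.e. on $\mathcal A$, so $\bar p=0$ a.e. on that part of $\mathcal A$. Since $x$ is a Lebesgue point of $p^*$, we get $p^*(x)=0$, and so $x\in G$. Thus $G$ is relatively open in $\mathcal A$.

At points of $G\cap\partial\mathcal A$, the blow-ups of $\bar w$ are nonzero by nondegeneracy. So $\mathcal A$ does not have density one there, and $|G\cap\partial\mathcal A|=0$. $\square$
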